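# Spurious Cycles of the Surrogate Loss Iteration in Distributed Expectile Regression with Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Distributed expectile regression can be fitted by repeatedly minimizing a surrogate loss on one master machine. The only fixed point of this iteration is the pooled estimator. In this article, we ask whether the iteration can be trapped elsewhere, and in how many ways. We assume centered Gaussian covariates without intercept, independent integrable errors with no atom at zero, exact inner minimization, and sufficiently many machines. The ratio of the local sample size to the growing dimension $p$ tends to a large constant $\delta$. At the level $\tau=\kappa(\log\log\delta)/\delta$ with $\kappa<1/2$, the least favorable error laws give $(\log\delta)^{(1/2-\kappa+o(1))p}$ well-separated two-cycles with high probability. At least as many open sets of initial values oscillate forever, and this can happen while the pooled estimator is locally stable. For every admissible error law, two-cycles are absent when $\kappa>1/2$, and the iteration converges from all initial values when $\kappa>1$.

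**INDEX TERMS** Expectile regression, surrogate loss, distributed statistical learning, periodic orbits, negative perceptron.

## I. INTRODUCTION

Expectile regression, introduced by Newey and Powell [1], describes the tails of a response through the loss

$$\phi_\tau(u)=\begin{cases}\tau u^2,&u\ge0,\\(1-\tau)u^2,&u<0.\end{cases}\tag{1}$$

For data stored on many machines, Hu, Li and Wu [2] combined this loss with the surrogate likelihood method of Jordan et al. [3], which is related to the approximate Newton method of Shamir et al. [4]. In their IL-ADMM algorithm, the workers send gradients and one master machine minimizes a corrected version of its own loss. They studied one round in fixed dimension, and reported that a few rounds match the pooled estimator at the levels 0.3, 0.5 and 0.7.

Convergence over many rounds is usually proved by comparing Hessians. Fan et al. [5] obtained contraction when the discrepancy between the local and global Hessians is smaller than the curvature, and added a proximal term for other cases. Hendrikx et al. [6] bounded this discrepancy on bounded domains for losses with a Lipschitz second derivative. For the loss (1), with $n$ local observations and $p$ covariates, the discrepancy can be of order $\sqrt{p/n}$ while the curvature can be of order $\tau$. A global condition of this type therefore requires $\tau\gtrsim\sqrt{p/n}$. It also gives no description of what happens when it fails.

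Convexity does not rule out other long-run behavior. Meng et al. [7], [8] constructed logistic regression datasets on which gradient descent has both a stable minimizer and a stable cycle. Wang and Garg [9] studied oscillations of mirror descent, of which the surrogate iteration is an instance, at the boundary of local stability. These works do not count cycles for data drawn from a statistical model.

Here we count the two-cycles of the iteration in [2], for centered Gaussian covariates, independent errors and large $n/p$. In the worst case over error laws, they appear at the level

$$\tau\approx\frac{p}{2n}\log\log\frac np .$$

Below this level they are exponentially numerous in $p$, and we find the exponent to leading order. Above twice this level, we prove convergence from every initial value.

The cause is the asymmetry of (1). At a low level, much of the curvature comes from the few negative residuals. Along some directions the master has too few of them on both sides of the true coefficient. It then overshoots to the opposite side, and later overshoots back. Counting these directions is related to the negative spherical perceptron. Montanari et al. [10] showed that its capacity at margin $-t$ is asymptotic to $(\log t)/\bar\Phi(t)$, where $\bar\Phi$ is the standard normal tail, and the same factor $\log t$ produces our iterated logarithm. Our existence proof uses their second moment approach, the planting idea of [11], and concentration of measure as in [12]. The additional task is to turn an atypical direction into an invariant region of the algorithm, with the optimal constant.

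The article is organized as follows. Section II gives the model, and Section III defines the cycles. Section IV states the results, and Section V gives examples. Section VI discusses the limitations, and the Appendix contains the proofs.

## II. THE DISTRIBUTED EXPECTILE MODEL

There are $K$ machines with $n$ observations each, and $N=nK$. The observations follow

$$y_i=x_i^T\beta_0+\epsilon_i,\qquad x_i\in\mathbb R^p,\quad 1\le i\le N,\tag{2}$$

and the master holds the first $n$ of them. The local and global losses are

$$L_1(\beta)=\frac1n\sum_{i=1}^n\phi_\tau(y_i-x_i^T\beta),\qquad L_N(\beta)=\frac1N\sum_{i=1}^N\phi_\tau(y_i-x_i^T\beta).$$

The pooled, or oracle, estimator is $\tilde\beta=\arg\min L_N$. We take $0<\tau<1/2$. Levels above $1/2$ are covered by replacing $(y,\tau)$ with $(-y,1-\tau)$.

## III. THE SURROGATE ITERATION AND ITS CYCLES

When the inner problem of [2] is solved exactly over $\mathbb R^p$, one round of communication sends $\beta$ to

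$$T(\beta)=\arg\min_z\big\{L_1(z)+\langle\nabla L_N(\beta)-\nabla L_1(\beta),z\rangle\big\}.\tag{3}$$

If the master's design has full column rank, then $T$ is continuous and $\tilde\beta$ is its only fixed point.

A *two-cycle* is a pair $\beta\ne\beta'$ with $T(\beta)=\beta'$ and $T(\beta')=\beta$. Its *axis* is the line spanned by $\beta-\beta'$. A *trap* is a pair of disjoint compact convex sets $\mathcal C_+,\mathcal C_-$ with nonempty interiors such that

$$T(\mathcal C_+)\subset\operatorname{int}\mathcal C_-,\qquad T(\mathcal C_-)\subset\operatorname{int}\mathcal C_+.$$

*Remark 1:* An iteration that enters a trap never converges. Every trap contains a two-cycle, by Brouwer's theorem applied to $T\circ T$. By compactness, a trap also persists when (3) is solved with a sufficiently small error.

## IV. ASYMPTOTIC ANALYSIS

We use the following conditions. The level $\tau$ and the error law stay fixed as $p\to\infty$, and "with high probability" means with probability tending to one.

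(C1) The $x_i$ are independent $N(0,\Sigma)$ vectors with $\Sigma$ positive definite. The errors are i.i.d. and independent of the covariates, with $E|\epsilon|<\infty$ and $P(\epsilon=0)=0$.

(C2) $n/p\to\delta\in(1,\infty)$, $K\to\infty$, and $pN^{-2}\sum_{i\le N}\epsilon_i^2\to0$ in probability.

(C3) For some $b>0$, $P(|\epsilon/b-1|>\delta^{-2})\le\delta^{-2}$.

The design in (C1) is of the type simulated in [2]. The last part of (C2) makes $\tilde\beta$ consistent, and follows from $K\to\infty$ when the variance is finite. Condition (C3), used only in Theorem 2, says that most responses lie far above the regression plane relative to their spread. The usual requirement that $\epsilon$ have $\tau$-expectile zero is not needed in the proofs, but it holds in our examples.

Lengths and angles refer to the inner product $u^T\Sigma v$. Let $\mathcal N$ be the largest number of two-cycles whose axes make pairwise angles of at least $(\log\delta)^{-1/2}$. Define

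$$\ell=\log\log\delta,\qquad q_0=P(\epsilon<0),\qquad g=\tau+(1-2\tau)q_0,$$

$$\gamma=\tau(1-\delta^{-1/2})^2+(1-2\tau)\big(\sqrt{q_0}-\delta^{-1/2}\big)_+^2 .$$

**Theorem 1 (Local Stability of $\tilde\beta$):** Assume (C1), (C2) and $\gamma>g/2$. There is $r_0>0$, independent of $p$, such that with high probability the iteration converges geometrically to $\tilde\beta$ from every point within distance $r_0$ of $\beta_0$.

**Theorem 2 (Existence of Spurious Cycles):** For $0<\kappa<1/2$ and $\zeta>0$, there is $\delta_0(\kappa,\zeta)$ with the following property. If $\delta\ge\delta_0$, $\tau\le\kappa\ell/\delta$, and (C1)–(C3) hold, then with high probability

$$\mathcal N\ge(\log\delta)^{(1/2-\kappa-\zeta)p},$$

and $T$ has at least $(\log\delta)^{(1/2-\kappa-\zeta)p}$ disjoint traps. The distance from $\beta_0$ to any point of these traps lies between $(1-\zeta)b/\sqrt{2\log\delta}$ and $(1+\zeta)b/\sqrt{2\log\delta}$.

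**Theorem 3 (Matching Bound and Global Convergence):** For $\kappa,\zeta>0$, there is $\delta_0(\kappa,\zeta)$ with the following property. If $\delta\ge\delta_0$, $\tau\ge\kappa\ell/\delta$, and (C1)–(C2) hold, then with high probability:

(a) $\mathcal N\le(\log\delta)^{(1/2-\kappa+\zeta)p}$. In particular, there is no two-cycle if $\kappa>1/2+\zeta$.

(b) If $\kappa>1$, the iteration converges to $\tilde\beta$ from every initial value in $\mathbb R^p$.

*Remark 2:* At $\tau=\kappa\ell/\delta$ with $\kappa<1/2$, both bounds apply under (C3). They give $\mathcal N=(\log\delta)^{(1/2-\kappa+o(1))p}$, where $p\to\infty$ first and then $\delta\to\infty$. The estimation error inside the traps does not vanish with $p$, and adding machines does not remove it.

## V. EXAMPLES

*Example 1 (Rare large losses):* Let $\pi=\min(\delta^{-2},\tau/2)$. Let $\epsilon=1$ with probability $1-\pi$, and $\epsilon=-\tau(1-\pi)/\{(1-\tau)\pi\}$ otherwise. This bounded error has $\tau$-expectile zero and satisfies (C3). Since $g\le3\tau/2$, Theorem 1 applies for $\delta\ge64$. Thus, throughout the range of Theorem 2, exponentially many traps can coexist with a locally stable oracle estimator.

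*Example 2 (A fixed distribution at extreme levels):* Let $Z$ be continuous, integrable and unbounded below, with $\tau$-expectile $\mu_\tau$, and put $\epsilon=Z-\mu_\tau$. Condition (C2) holds if $K$ grows fast enough. As $\tau\to0$, we have $\mu_\tau\to-\infty$, so (C3) holds with $b=|\mu_\tau|$. Hence, for each large $\delta$, Theorem 2 applies at all sufficiently small levels. This covers normal and $t(3)$ errors.

Suppose further that $P(Z<-u)$ is regularly varying with index $-\alpha$, where $1<\alpha<2$. The identity $\tau E\epsilon_+=(1-\tau)E(-\epsilon)_+$ and Karamata's theorem give $q_0\sim(\alpha-1)\tau$, so that $g\sim\alpha\tau$. If $2(1-\delta^{-1/2})^2>\alpha$, the oracle estimator is therefore also locally stable at all sufficiently small levels.

## VI. DISCUSSION

A strongly convex expectile problem with Gaussian covariates can give the surrogate iteration exponentially many traps. Local stability of the oracle estimator does not exclude them.

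The constant $1/2$ is sharp for two-cycles in the worst case over error laws, and a particular law may behave better. For $1/2<\kappa\le1$, we exclude two-cycles but not longer or aperiodic orbits. We do not determine whether a prescribed initial value, such as the master's own estimator, enters a trap. The constants $\delta_0$ are not computed, so the results make no numerical prediction at the sample sizes used in [2]. Intercepts, heteroscedastic errors and a fixed number of inner ADMM steps remain to be studied.

## APPENDIX: PROOFS OF THE THEOREMS

By equivariance, take $\Sigma=I$ and $\beta_0=0$. We halve the loss, which does not change $T$. Let $\mathbb P_m$ denote the average over the first $m$ observations, $m\in\{n,N\}$. Let $X$ be the master's design matrix, and let $G$ be standard normal.

For a $k\times p$ standard Gaussian matrix $A$, with probability at least $1-2e^{-z^2/2}$,

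$$\sqrt k-\sqrt p-z\le\|Au\|\le\sqrt k+\sqrt p+z\quad\text{for all unit }u;\tag{A.1}$$

see [13]. Hence, with high probability, $\|\mathbb P_mxx^T\|\le4$. Both losses then have 4-Lipschitz gradients, and they are $c_0$-strongly convex with $c_0=\tau(1-\delta^{-1/2})^2/2$.

Put $Y(u,a)=(u-a)_+-(-a)_+$. This function is positively homogeneous, is 1-Lipschitz in $u$, and lies between $0$ and $u$. Moreover,

$$|Y(u,a)-Y(u,a')|\le\min(|u|,|a-a'|).\tag{A.2}$$

The increments from $0$ to $\beta$ of $\nabla L_1$ and $\nabla L_N$ are, for $m=n$ and $m=N$,

$$\Theta_m(\beta)=\mathbb P_m\big[x\{\tau x^T\beta+(1-2\tau)Y(x^T\beta,\epsilon)\}\big].$$

Thus (3) reads

$$\Theta_n(T\beta)=\Theta_n(\beta)-\nabla L_N(\beta).\tag{A.3}$$

Gaussian integration by parts gives $E\Theta_m(\beta)=\lambda\beta$, where, with $r=\|\beta\|$,

$$\lambda=\lambda(r)=\tau+(1-2\tau)q,\qquad q=q(r)=E\bar\Phi(\epsilon/r).$$

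Note that $\tau\le\lambda$ and $q\le2\lambda$.

For fixed $r_0>0$, call $p/j$, $1\le j\le\lceil p/r_0\rceil$, the *grid radii*. Every $r\ge r_0$ has a grid radius $r'$ with $|1/r-1/r'|\le1/p$. By (A.2), uniformly over unit $v$,

$$\Big\|\frac{\Theta_m(rv)}r-\frac{\Theta_m(r'v)}{r'}\Big\|+|\lambda(r)-\lambda(r')|\le\frac{\mathbb P_m(|\epsilon|\,\|x\|)+E|\epsilon|}p=o_P(1).\tag{A.4}$$

**Lemma 1:** Let $Z(w)$ be a function of one observation, continuous in $w$, where $w$ ranges over a subset of the ball of radius 2 in $\mathbb R^d$. Suppose that for all integers $k\ge2$,

$$E|Z(w)|^k\le k!\,VB^k,\qquad E|Z(w)-Z(w')|^k\le k!\,V(B\|w-w'\|)^k.$$

Then, for $m$ i.i.d. observations and $z\ge d$, with probability at least $1-e^{-z}$,

$$\sup_w|\mathbb P_mZ(w)-EZ(w)|\le CB\big(\sqrt{Vz/m}+z/m\big),$$

where $C$ is an absolute constant.

*Proof:* This is standard chaining. Bernstein's inequality [14, Theorem 2.10] bounds the deviation at one point by $B(2\sqrt{Vy/m}+y/m)$, outside an event of probability $2e^{-y}$. Take $2^{-j}$-nets with at most $(5\cdot2^j)^d$ points. Apply the inequality with $y=6(j+1)z$ to the points of the net $j=0$, and to each link from the $j$th net to a nearest point of the preceding net. These links have length at most $2^{1-j}$. Summing over $j$ gives the result. ∎

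**Lemma 2:** Under (C1) and (C2), $\|\tilde\beta\|=o_P(1)$, and for each $r_0>0$,

$$\sup_{\|\beta\|\ge r_0}\|\nabla L_N(\beta)-\lambda(\|\beta\|)\beta\|/\|\beta\|=o_P(1).$$

*Proof:* Given the errors, $\|\nabla L_N(0)\|^2$ has mean at most $pN^{-2}\sum\epsilon_i^2$. So $\|\nabla L_N(0)\|=o_P(1)$, and strong convexity gives the first claim. At each grid radius, apply Lemma 1 to $x^Tu\{\tau x^Tv+(1-2\tau)Y(x^Tv,\epsilon/r)\}$ over unit $u,v$, with $V=1$, $B=C$ and $z=2p$. Since $p/N\to0$, a union bound and (A.4) give the second claim. ∎

**Proof of Theorem 1:** Let $I_m(\beta)=\{i\le m:x_i^T\beta>\epsilon_i\}$. Gradient differences are obtained by integrating, along segments, the matrices

$$H_m(\beta)=\tau\,\mathbb P_mxx^T+\frac{1-2\tau}m\sum_{i\in I_m(\beta)}x_ix_i^T.$$

Fix a small $\eta>0$. Choose $u_1>0$ with $P(|\epsilon|\le u_1)<\eta/2$, and put $r_1=u_1\sqrt{\eta/8}$. If $\|\beta\|\le r_1$, at most $\eta m/2$ indices have $|x_i^T\beta|>u_1$. So, with high probability, $I_m(\beta)$ differs from $I_m(0)$ in at most $\eta m$ places for all such $\beta$.

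At most $\exp\{m\eta\log(e/\eta)\}$ sets are this close to $I_m(0)$. Condition on the errors and apply (A.1) to each set, with $z^2=4m\eta\log(e/\eta)$. Uniformly over $\|\beta\|\le r_1$, we obtain

$$(\gamma-\eta')I\preceq H_n(\beta)\preceq4I,\qquad\|H_N(\beta)-gI\|\le\eta',$$

where $\eta'\to0$ as $\eta\to0$.

By (A.3), $\|T\beta-\beta\|\le4\|\beta-\tilde\beta\|/c_0$. By Lemma 2, for small $r_0$ the points $\beta$, $T\beta$ and $\tilde\beta$ all have norm at most $r_1$ whenever $\|\beta-\tilde\beta\|\le2r_0$. In that case

$$T\beta-\tilde\beta=(I-\bar H_n^{-1}\bar H_N)(\beta-\tilde\beta),$$

where the bars denote averages along segments. The matrix has norm at most

$$\max\Big\{\frac g{\gamma-\eta'}-1,\ 1-\frac g4\Big\}+\frac{\eta'}{\gamma-\eta'},$$

which is less than one for small $\eta$. Since $\|\tilde\beta\|\le r_0$ with high probability, the theorem follows. ∎

In the remaining proofs, $C$ depends only on $\kappa$ and $\zeta$. The symbol $o(\cdot)$ refers to $\delta\to\infty$. Such bounds are uniform in the admissible levels and error laws, and hold for all sufficiently large $p$. The symbol $o_P(\cdot)$ still refers to $p\to\infty$.

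**Proof of Theorem 2:** We may assume $b=1$ and $\kappa+\zeta<1/2$. Define

$$\kappa_1=\kappa+\zeta/4,\qquad\bar q=2\kappa_1\ell/\delta,\qquad\bar\Phi(t)=\bar q,\qquad\nu=\tau/\bar q.$$

Then $t\sim\sqrt{2\log\delta}$, $\log t\sim\ell/2$ and $p/n\le C\bar q/\ell$. Also $\nu\le\nu_0:=\kappa/(2\kappa_1)<1/2$.

*Step 1: Directions that produce a trap.* For a unit vector $v$, consider the points

$$\beta(\sigma,s,\omega)=\frac\sigma t\Big(1+\frac s{t^2}\Big)v+\frac\omega{t^2},\tag{A.5}$$

where $\sigma=\pm1$, $s\in[0,1]$, $\omega\perp v$ and $h=\|\omega\|\le1$. A vector $\bar q(f_1v/t+f_2/t^2)$ with $f_2\perp v$ is said to have *scaled coordinates* $(f_1,f_2)$.

The point (A.5) has $1/r=t-(s+h^2/2)/t+O(t^{-3})$. By (C3) and the normal tail expansion, $q(r)=\bar q\{e^{s+h^2/2}+o(1)\}$. By Lemma 2, with high probability and for all $v$, the scaled coordinates of $\nabla L_N$ at (A.5) are

$$(\nu+e^{s+h^2/2})(\sigma,\omega)+o(1).\tag{A.6}$$

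Define the following continuous functions on $[0,1]^2$:

$$R(s,h)=\int_{\mathbb R}E(s+y+hG)_+\,e^{-y-y_+}dy,\qquad Q(s,h)=\int_{\mathbb R}P(s+y+hG>0)\,e^{-y-y_+}dy.$$

Direct integration gives $R(s,0)=e^s-s/2-3/4$ and $Q(s,0)=e^s-1/2$. Call $v$ *$\chi$-good* if, at every point (A.5), the scaled coordinates of $\Theta_n$ are within $\chi$ of

$$\big(\sigma\{\nu+R(s,h)\},\ \{\nu+Q(s,h)\}\omega\big).\tag{A.7}$$

Since $R(0,0)=1/4$, we can fix $s_0\in(0,1)$ with $\nu_0+R(s_0,0)<3/4$. For $\eta\in(0,1)$, put

$$\mathcal C_\sigma=\{\beta(\sigma,s,\omega):s_0\le s\le1,\ \|\omega\|\le\eta\}.$$

Let $v$ be $2\chi$-good. Build the surrogate loss at $\beta=\beta(\sigma,s,\omega)\in\mathcal C_\sigma$. Its gradient at $z=\beta(-\sigma,s',\omega')\in\mathcal C_{-\sigma}$ is $\Theta_n(z)-\Theta_n(\beta)+\nabla L_N(\beta)$. By (A.6) and (A.7), the scaled coordinates of this gradient are within $4\chi+o(1)$ of $(-\sigma F_1,F_2)$, where $h'=\|\omega'\|$ and

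$$F_1=\nu+R(s',h')+R(s,h)-e^{s+h^2/2},$$

$$F_2=\{\nu+Q(s',h')\}\omega'+\{e^{s+h^2/2}-Q(s,h)\}\omega.$$

Up to terms that vanish uniformly as $\eta\to0$, we have

$$\begin{aligned}F_1&\le\nu_0+R(s_0,0)-3/4<0&&\text{if }s'=s_0,\\ F_1&\ge e-5/2>0&&\text{if }s'=1,\\ \eta^{-2}\langle F_2,\omega'\rangle&\ge e^{s_0}-1>0&&\text{if }\|\omega'\|=\eta.\end{aligned}$$

Fix $\eta$ small, and then $\chi$ small, depending only on $\kappa$ and $\zeta$. For large $\delta$, the same strict signs hold for the actual gradient. At any boundary point of $\mathcal C_{-\sigma}$, moving $s'$ or $\omega'$ inward therefore decreases the surrogate loss. Its minimizer over $\mathcal C_{-\sigma}$ is thus interior, and by convexity it equals $T\beta$. Hence every $2\chi$-good direction gives a trap.

*Step 2: Planting a good direction.* With high probability, $|\epsilon_i-1|\le\delta^{-2}$ for all $i\le n$ outside a set $J$ of size $\lfloor2n\delta^{-2}\rfloor$. We condition on any such errors. The estimates below are uniform in them.

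Let $M=\ell^{1/4}$ and

$$f(u)=c\,e^{-t(|u|-t)_+}\,\mathbf 1\{t(|u|-t)\le M\},$$

where $c$ is chosen so that $Ef(G)=1$. Let $P_v$ be the law of $X$ with density $\mathcal L_v=\prod_{i\le n}f(x_i^Tv)$ relative to the Gaussian law. Under $P_v$, the rows are i.i.d., and the component $\xi$ of $x$ orthogonal to $v$ is standard Gaussian and independent of $x^Tv$.

The variable $t(G-t)$ has density $(1+o(1))\bar q\,e^{-y-y^2/(2t^2)}$. Dominated convergence gives $\log c=(1+o(1))\bar q$ and

$$E[f(G)\log f(G)]=\bar q\Big\{1-2\int_0^\infty ye^{-2y}dy+o(1)\Big\}=\Big(\frac12+o(1)\Big)\bar q.$$

By the law of large numbers, with high $P_v$-probability,

$$\mathcal L_v\le\Lambda:=e^{(\kappa+\zeta/2)p\ell}.\tag{A.8}$$

We next show that $v$ is $\chi$-good with high $P_v$-probability. Under $P_v$, $E(x^Tv)^2=1+O(\bar qt^2)$. The law of large numbers and (A.1), applied to the Gaussian block, give

$$\|\mathbb P_nxx^T-I\|\le C\delta^{-1/2},\qquad\|X_J\|\le C\sqrt p,\qquad\|X_Jv\|\le C\sqrt{p/\delta},$$

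where $X_J$ consists of the rows in $J$. Thus $\|X_J\beta\|\le C\sqrt p/t^2$ at all points (A.5).

Replace every $\epsilon_i$ in $\Theta_n$ by 1. By (A.2), the rows outside $J$ cause an error of at most $2\delta^{-2}$. The rows in $J$ cause an error of at most $\|X_J\|\|X_J\beta\|/n\le C\bar q/(\ell t^2)$. Consequently,

$$\Theta_n(\beta)=\tau\beta+(1-2\tau)\mathbb P_n[x(x^T\beta-1)_+]+o(\bar q/t^2).\tag{A.9}$$

Since $f$ is even, it suffices to treat $\sigma=1$. Put $D=t(x^Tv-t)$ and

$$U=t^2(x^T\beta-1)_+=\{s+(1+s/t^2)D+\xi^T\omega\}_+.$$

The average in (A.9) has scaled coordinates

$$\bar q^{-1}\big(\mathbb P_n[U(1+D/t^2)],\ \mathbb P_n[U\xi]\big).\tag{A.10}$$

Under $P_v$, we have $-3t^2\le D\le M$. The density of $D$, divided by $\bar q$, is at most $2e^{-y}$ and tends pointwise to $e^{-y-y_+}$. For $D\le-1$,

$$P_v(U>0\mid D)\le\bar\Phi(-D-1).\tag{A.11}$$

Also $E[U\xi]=P_v(U>0)\,\omega$, by Gaussian integration by parts. Dominated convergence, applied along any convergent sequence of $(s,h)$, shows that the mean of (A.10) is $(R(s,h),Q(s,h)\omega)+o(1)$ uniformly.

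For the fluctuations, consider

$$Z(w)=U\{u_0(1+D/t^2)+\xi^Tu\},\qquad w=(s,\omega,u_0,u),$$

where $u\perp v$ and $u_0^2+\|u\|^2\le1$. Given $D$, both $|Z(w)|$ and $|Z(w)-Z(w')|/\|w-w'\|$ are bounded by at most two terms of the form $C(M+|G_1|)(1+|G_2|)$, with $G_1,G_2$ standard normal. They vanish unless $U>0$ at $w$ or $w'$. By Cauchy–Schwarz and (A.11), their $k$th moments are at most

$$k!\,(CM)^k\,\bar q\Big\{\int_{-1}^\infty e^{-y}dy+\int_{-\infty}^{-1}e^{-y}\,\bar\Phi(-y-1)^{1/2}dy\Big\}.$$

Both integrals are finite. Lemma 1, with $V=C\bar q$, $B=CM$ and $z=2p$, bounds the uniform fluctuation of (A.10) by $CM/\sqrt\ell=o(1)$. Together with (A.9), this shows that $v$ is $\chi$-good with high $P_v$-probability.

*Step 3: Return to Gaussian data.* Let $dv$ be the uniform probability measure on the sphere, and put

$$\Xi=\int\mathcal L_v\,\mathbf 1\{v\text{ is }\chi\text{-good},\ \mathcal L_v\le\Lambda\}\,dv.$$

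Step 2 gives $E\Xi\to1$ under the Gaussian law.

For standard normals $G,G'$ with correlation $\rho$, let $\Gamma(\rho)=\operatorname{Cov}(f(G),f(G'))$. Since $f$ is even, its Hermite expansion makes $\Gamma$ a power series in $\rho^2$ with nonnegative coefficients and no constant term. So $\Gamma(\rho)/\rho^2$ is nondecreasing in $|\rho|$.

Put $\rho_1=(1-\ell/t^2)^{1/2}$. We have $0\le c-f(u)\le2\cdot\mathbf 1\{|u|>t\}$, and $\bar\Phi(u)e^{u^2/2}$ is decreasing. Hence

$$\Gamma(\rho_1)\le4P(|G|>t,|G'|>t)\le16\,\bar\Phi\Big(t\sqrt{\tfrac2{1+\rho_1}}\Big)\le16\bar q\,e^{-\ell/8}.$$

Since $\delta\bar q\le\ell$, it follows that for large $\delta$ and $|\rho|\le\rho_1$, where $\rho=v^Tv'$,

$$E[\mathcal L_v\mathcal L_{v'}]=\{1+\Gamma(\rho)\}^n\le e^{p\rho^2/4}.$$

For independent uniform $v,v'$, the variable $\rho^2$ has the law $\mathrm{Beta}(1/2,(p-1)/2)$. Therefore $E\rho^{2k}\le E(G^2/p)^k$, and

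$$P(1-\rho^2\le a^2)\le a^{p-1}.\tag{A.12}$$

For $|\rho|>\rho_1$, bound one truncated density by $\Lambda$. This gives

$$E\Xi^2\le Ee^{G^2/4}+\Lambda(\ell/t^2)^{(p-1)/2}\longrightarrow\sqrt2,$$

because $\kappa+\zeta/2<1/2$. By the Paley–Zygmund inequality, $P(\Xi\ge1/2)\ge1/8$ for large $p$. On this event, the $\chi$-good directions have measure at least $1/(2\Lambda)$.

By Gaussian concentration, with high probability $X$ is within Frobenius distance $p^{1/4}$ of a matrix $X'$ in this event. Since $\|X\|\le2\sqrt n$ and $Y$ is Lipschitz, replacing $X'$ by $X$ changes $\Theta_n$ by $O(p^{1/4}/\sqrt n)$ uniformly on the unit ball. For large $p$, every $\chi$-good direction of $X'$ is therefore $2\chi$-good for $X$.

Take a maximal family of these directions whose lines make pairwise angles of at least $5/t$. By (A.12), its size is at least

$$(t/5)^{p-1}/(2\Lambda)\ge e^{(1/2-\kappa-\zeta)p\ell}.$$

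Step 1 gives a trap for each member $v$. Its points, and the axis of any two-cycle in it, lie within angle $1/t$ of the line through $v$. So the traps are disjoint, and their cycles have axes separated by at least $3/t\ge(\log\delta)^{-1/2}$. Finally, the points (A.5) have norm $(1+o(1))/t$. This completes the proof of Theorem 2. ∎

**Proof of Theorem 3:** Now put $t=\sqrt{\log\delta}$. For large $\delta$, we have $e^{-t^2}\le\tau$ and $p\ell/n\le C\tau$. Since $\tau\le g$ and $q_0\le2g$,

$$\gamma\ge g\big\{1-2\delta^{-1/2}-2\sqrt{2/(\delta\tau)}\big\}>g/2.$$

So Theorem 1 applies, and we take its radius $r_0$. Define $\hat\lambda(\beta)=\langle\Theta_n(\beta),\beta\rangle/\|\beta\|^2$.

*Step 1: Reduction to a net.* Let $\mathcal V=-\mathcal V$ be a $1/(\ell t)$-net of the sphere with

$$|\mathcal V|\le2(3\ell t)^p=e^{(1/2+o(1))p\ell}.$$

Fix a grid radius $r$, put $a=\epsilon/r$, and define $t_1$ by $\bar\Phi(t_1)=\ell^{-1/2}$. Write $q=q_1+q_2$, where $q_1=E[\bar\Phi(a)\mathbf 1\{a\le t_1\}]$. Set

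$$W(u)=u(u-a)_+\mathbf 1\{a>t_1\},\qquad S(v)=\mathbb P_nW(x^Tv).$$

Then

$$\hat\lambda(rv)=\tau\mathbb P_n(x^Tv)^2+(1-2\tau)\big\{\mathbb P_n[x^Tv\,Y(x^Tv,a)\mathbf 1\{a\le t_1\}]+S(v)\big\}.$$

The first term is $\tau(1+o(1))$ by (A.1). The first average inside the braces has mean $q_1$. Since $P(a\le t_1)\le2\sqrt\ell\,\lambda$, Lemma 1 with $V=2\sqrt\ell\,\lambda$, $B=C$ and $z=p$ bounds its uniform deviation by $C\ell^{-1/4}\lambda$.

To treat $S$, let $v,v'$ be unit vectors with $h=\|v-v'\|\le2/t$, and write $G=x^Tv$, $G'=x^Tv'$. Then $|G-G'|\le h(|G|/t+|G^\perp|)$, with $G^\perp$ standard normal and independent of $G$. On the event $G\ge G'$,

$$|W(G)-W(G')|\le2G|G-G'|\mathbf 1\{G>a>0\}\le3th\{(G/t)^2+(G^\perp)^2\}\mathbf 1\{G>a>0\}.$$

Splitting at $G=2t$ and using Cauchy–Schwarz gives

$$E[(G/t)^{2k}\mathbf 1\{G>a>0\}]\le4^kq+(EG^{4k})^{1/2}e^{-t^2}\le k!\,C^k\lambda.$$

By symmetry in $v$ and $v'$, we obtain $E|W(G)-W(G')|^k\le k!\,\lambda(Cth)^k$.

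For $v_0\in\mathcal V$, apply Lemma 1 to the mean-zero variable $W(x^Tv)-W(x^Tv_0)$, indexed by $w=\ell t(v-v_0)$ with $\|w\|\le1$. Take $V=\lambda$, $B=C/\ell$ and $z=p\ell$. A union bound over the net and the grid shows that, with high probability,

$$\hat\lambda(rv)=\tau+(1-2\tau)\{q_1+S(v_0)\}+o(1)\lambda\tag{A.13}$$

for all grid radii, all $v_0\in\mathcal V$ and all unit $v$ with $\|v-v_0\|\le1/(\ell t)$.

*Step 2: Counting directions of low curvature.* Fix $\theta\in(0,1)$, depending only on $\kappa$ and $\zeta$. When $G>a>t_1$, we have $W(G)\ge a(G-a)$. Given $G>a$, the law of $a(G-a)$ tends to the standard exponential law as $a\to\infty$. Since $t_1\to\infty$,

$$E\big[1-e^{-\theta W(G)}\big]\ge\Big\{\frac\theta{1+\theta}-o(1)\Big\}q_2.$$

Let $S_1=S(v_0)$ and $S_2=S(v_0)+S(-v_0)$. Because $W(G)W(-G)=0$,

$$Ee^{-\theta nS_j}\le\exp\Big[-jn\Big\{\frac\theta{1+\theta}-o(1)\Big\}q_2\Big],\qquad j=1,2.\tag{A.14}$$

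Consider the two inequalities

$$\text{(I}_1\text{)}\ \ \hat\lambda(rv)\le\Big(\frac12+\frac1\ell\Big)\lambda,\qquad\text{(I}_2\text{)}\ \ \hat\lambda(rv)+\hat\lambda(-rv)\le\Big(1+\frac2\ell\Big)\lambda.$$

By (A.13), if (I$_j$) holds for some $v$ within $1/(\ell t)$ of $v_0$, then

$$S_j\le\frac j2\big\{(1+o(1))q_2-(1-o(1))\tau\big\},\tag{A.15}$$

with deterministic $o(1)$ terms. Since $\theta/(1+\theta)>\theta/2$, Markov's inequality and (A.14) bound the probability of (A.15) by $\exp\{-j(\theta/2-o(1))n\tau\}$. Let $\mathcal M_j$ be the number of pairs $(v_0,r)$ satisfying (A.15). Then

$$E\mathcal M_j\le\exp\Big\{\Big(\frac{1-j\theta\kappa}2+o(1)\Big)p\ell\Big\}.\tag{A.16}$$

*Step 3: Proof of (a).* Let $\beta=rv$ and $\beta'$ form a two-cycle. Theorem 1 gives $r>r_0$. By (A.3),

$$\Theta_n(\beta)-\Theta_n(\beta')=\nabla L_N(\beta)=-\nabla L_N(\beta').$$

Lemma 2 then yields $\nabla L_N(\beta')=\nabla L_N(-\beta)+o_P(r)$, and strong convexity gives $\beta'=-\beta+o_P(r)$, uniformly over all two-cycles. Taking the inner product of the displayed identity with $v/r$, we obtain

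$$\hat\lambda(\beta)+\hat\lambda(-\beta)=\lambda+o_P(1).$$

By (A.4), inequality (I$_2$) holds for $v$ at a grid radius. The axis of the cycle is within angle $2/(\ell t)$ of the corresponding net point. So cycles whose axes are separated by $1/t$ have different net points, and $\mathcal N\le\mathcal M_2$. Choosing $\theta$ close to 1 in (A.16) and applying Markov's inequality proves (a).

*Step 4: Proof of (b).* Choose $\theta$ with $\theta\kappa>1$. By (A.16), $\mathcal M_1=0$ with high probability. By (A.4), $2\hat\lambda-\lambda\ge2\lambda/\ell-o_P(1)$ uniformly over $r=\|\beta\|\ge r_0$. From (A.3) and Lemma 2,

$$\|\Theta_n(T\beta)\|^2=\|\Theta_n(\beta)\|^2-r^2\{\lambda(2\hat\lambda-\lambda)+o_P(1)\}\le\|\Theta_n(\beta)\|^2-r_0^2\tau^2/\ell.$$

A nonnegative quantity cannot decrease by a fixed amount forever. Every orbit therefore enters the ball of radius $r_0$, where Theorem 1 applies. This completes the proof of Theorem 3. ∎
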